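# Prediction from Contaminated Curves on a Manifold: the Minimax Exponent from Sparse to Dense Designs

Claude

*Autonomous unpublished manuscript*

## Summary

A scalar response depends, through a functional of Hölder order $s\ge1$, on a random curve with $\nu$-Hölder paths. The curve lies on an unknown $C^\infty$ manifold of dimension $d$, where its density is bounded away from zero and infinity. Each of $n$ training curves is measured with Gaussian error at $m$ random times, and a new curve at $\ell\le m$ times. We show that the minimax excess prediction risk over the Bayes predictor is
$$
\min\Big\{\frac{\ell^{d/2}}n,\ n^{-\frac{2s}{2s+d}}\Big\}+\frac1\ell\min\Big\{\frac{\ell^{d/2}}n,\ 1\Big\}+\frac1\ell\,(nm)^{-\frac{2\nu}{2\nu+1}},
$$
up to a factor $n^\epsilon$ for any $\epsilon>0$, at all sampling rates $1\le\ell\le m$. The rate is always polynomial in $n$. When $\ell=m$ it need not be monotone in $m$, and it can pass through six phases.

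## 1. Introduction

Nonparametric regression on a random curve (Ferraty & Vieu, 2006) converges more slowly than any power of the sample size in typical infinite-dimensional settings (Mas, 2012). For Euclidean predictors, local smoothers adapt to an unknown low-dimensional manifold (Bickel & Li, 2007; Cheng & Wu, 2013). Lin & Yao (2021) brought this idea to functional data through the model
$$
Y_i=g(X_i)+\varepsilon_i,\qquad Z_{ij}=X_i(T_{ij})+\zeta_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m), \tag{1}
$$
in which the curves lie on an unknown $d$-dimensional manifold $\mathcal M$ and only $Y_i,T_{ij},Z_{ij}$ are observed. For twice differentiable $g$ they estimated $g(x)$, at a given interior curve $x$, with squared error $n^{-4/(d+4)}+m^{-4\beta/(3+\epsilon)}$, where $\beta=\nu/(2\nu+1)$. Their theory requires $m\to\infty$, and they left bounded $m$ open.

In applications, including their numerical examples, the new curve $X$ is not given. One has only a record $\mathbb X=\{(T_j,Z_j):j\le\ell\}$ of noisy measurements, and the best prediction of its response is $\mu(\mathbb X)=E(Y\mid\mathbb X)$. What training data can reduce is the regret
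$$
R(\hat\mu)=E\{Y-\hat\mu(\mathbb X)\}^2-E\{Y-\mu(\mathbb X)\}^2=E\{\hat\mu(\mathbb X)-\mu(\mathbb X)\}^2 .
$$
The target $\mu$ is a function of $2\ell$ variables. As Lin and Yao point out, the record does not lie on a low-dimensional manifold, so a curse of dimensionality in $\ell$ is conceivable. We determine the minimax regret up to a factor $n^\epsilon$.

Several lines of work are related. With a scalar predictor and Gaussian error, recovering $g$ is logarithmically hard (Fan & Truong, 1993), whereas prediction can be much easier (Carroll et al., 2009). The closest antecedent of our first term is Delaigle et al. (2007), who obtain accelerated rates when the training predictors are accurate and the new one is noisy. The second term is akin to the empirical Bayes regret for normal means (Jiang & Zhang, 2009; Saha & Guntuboyina, 2020). For functional data, Yao et al. (2005) predict from sparse records in a linear model under Gaussian assumptions. Sparse-to-dense minimax rates are known for the mean (Cai & Yuan, 2011) and for linear regression (Yan & Yao, 2026). Guha Niyogi & Dey (2026) estimate the latent regression function under measurement error in Banach spaces, and Wu & Maggioni (2026) treat Euclidean regression through the nearest point of a manifold. We know of no earlier result on the minimax regret in model (1).

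Our contributions are as follows. They assume Gaussian measurement errors, a $C^\infty$ manifold, a density bounded above and below, and $\ell\le m$.

First, we give upper and lower bounds with the same exponent at every sampling rate. For bounded $m$ the exponent is $2\nu/(2\nu+1)$, whatever $d$ and $s$.

Second, for $\ell=m$ we find exactly when no sampling rate gives a worse exponent than fully observed curves. The condition is $\nu\ge s/d$ and $(s-1)(d-2)\le2$.

Third, the construction removes two obstacles. The curves must be learned at the pooled rate even in directions of very small variance, and we show that a few cluster means span all the directions needed. The law of $X$ must be learned without the responses, which are too noisy for this purpose. Held-out measurements could serve as labels, but none are spare when $\ell=m$. We resolve this by an inclusion–exclusion formula that recovers the Bayes predictor of a record from those of slightly shorter records.

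## 2. Prediction from contaminated curves

### 2.1. Step I: a dictionary of curves

The procedure uses a small constant $\eta>0$, two large integers $q$ and $\kappa$, and the bound $L$ of Section 3. Put
$$
\gamma=\frac{2\nu}{2\nu+1},\quad \Delta^2=(nm)^{-\gamma}+n^{-1},\quad h=n^{-\eta},\quad h_{\rm reg}=n^{-1/(2s+d)},\quad k=\lceil\kappa/\eta\rceil .
$$
Split the subjects into three groups of size $\lfloor n/3\rfloor$.

Divide $[0,1]$ into equal intervals $I_1,\dots,I_q$, and let $f_T$ be the density of the measurement times. Define $\xi(x)\in\mathbb R^q$ by $\xi_a(x)=\int_{I_a}xf_T$. Any set of measurements of $x$ gives an unbiased estimate $\hat\xi$, whose $a$th coordinate is the average of $Z1\{T\in I_a\}$.

Let $\mathcal S$ be the space of piecewise polynomials of degree at most $\nu$ on $p=\lceil\Delta^{-1/\nu}\rceil$ equal intervals. The dictionary $\hat c_1,\dots,\hat c_D$ is defined as follows.

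- If $m<h^{-6}$, it is the basis of local monomials of $\mathcal S$, scaled to have maximum one.
- Otherwise, cover $[-2L,2L]^q$ by $D=O(h^{-2q})$ disjoint cubes of side $h^2$. For each subject of the first group, compute $\hat\xi_i$ from the measurements $j\le m/2$. For each cube $K$, fit an element of $\mathcal S$ by least squares to the pooled pairs $(T_{ij},1\{\hat\xi_i\in K\}Z_{ij})$, $j>m/2$. Clip it to $[-L,L]$ to obtain $\hat c_K$.

Grouping subjects by pilot moments is also used for panel data (Bonhomme et al., 2022). Here only the linear span of the group means matters.

### 2.2. Step II: least squares over prototypes

For records of length $\ell$, let $N=\lceil h^{-\kappa}\ell^{d/2}\rceil$ and consider
$$
f(\mathbb X)=\frac{\sum_{b\le N}y_b\pi_b\exp[-\sum_j\{Z_j-x_b(T_j)\}^2/(2\tau^2)]}{\sum_{b\le N}\pi_b\exp[-\sum_j\{Z_j-x_b(T_j)\}^2/(2\tau^2)]},\qquad x_b=\sum_Ka_{bK}\hat c_K . \tag{2}
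$$
Here $|y_b|\le L^s$, $\tau>0$, and the $\pi_b\ge0$ are not all zero. Let $\mathcal F_\ell$ be the finite class in which all parameters are multiples of $n^{-\kappa}$ of size at most $n^\kappa$.

Write $[\cdot]_t$ for clipping to $[-t,t]$, and $\mathbb X_i$ for the first $\ell$ measurements of subject $i$. Given labels $U_i$, a pilot predictor $f_0$ and a level $t$, let $\hat f\in\mathcal F_\ell$ minimize
$$
\sum_i\big\{[U_i-f_0(\mathbb X_i)]_t-[f(\mathbb X_i)-f_0(\mathbb X_i)]_t\big\}^2
$$
over the second group. We call $f_0+[\hat f-f_0]_t$ the *prototype fit*.

If $\ell\le(hh_{\rm reg})^{-2}$, our predictor $\hat\mu$ is the prototype fit with $U=Y$, $f_0=0$ and $t=\log^2n$. Otherwise we use Step III.

### 2.3. Step III: local regression on posterior moments

We first estimate $M_\alpha(\mathbb X)=E\{\xi(X)^\alpha\mid\mathbb X\}$ for multi-indices $|\alpha|<s$. Set $\hat M_0=1$. If $\ell\ge n^{2/d}$, set $\hat M_\alpha=\hat\xi^\alpha$.

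If $\ell<n^{2/d}$, let $\ell_0=\lfloor h^2\ell\rfloor$. For $j=1,\dots,k$, let $\hat M_{\alpha,j}$ be the prototype fit for records of length $\ell-j\ell_0$, with $f_0=\hat\xi^\alpha$ and $t=\ell_0^{-1/2}\log^2n$. Its label is the monomial $\xi^\alpha$ with each factor estimated from a separate set of $\lfloor\ell_0/s\rfloor$ measurements outside the shortened record. This label is unbiased given the curve and that record.

Mark $k$ disjoint blocks of $\ell_0$ measurements in $\mathbb X$, and let $\mathbb X^{-S}$ be the record with the blocks indexed by $S$ deleted. Define
$$
\hat M_\alpha(\mathbb X)=\sum_{\emptyset\ne S\subset\{1,\dots,k\}}(-1)^{|S|+1}\hat M_{\alpha,|S|}(\mathbb X^{-S}). \tag{3}
$$

Finally, partition $\mathbb R^q$ into cubes of side $h_{\rm reg}$. For each cube, regress $Y_i$ linearly on $\{\hat M_\alpha(\mathbb X_i)\}_{|\alpha|<s}$, using the subjects of the third group whose $\hat\xi(\mathbb X_i)$ falls in it. Take the least squares solution of minimum norm. The predictor $\hat\mu(\mathbb X)$ is the fit for the cube containing $\hat\xi(\mathbb X)$, clipped to $[-L,L]$.

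This last regression is a local form of regression calibration (Carroll et al., 2006). Held-out replicates are used as labels by Ignatiadis et al. (2023). Formula (3) is related to the jackknife (Quenouille, 1956) and to simulation–extrapolation (Cook & Stefanski, 1994), although it extrapolates to the full record rather than to the error-free curve.

### 2.4. Tuning parameters

We choose $q$ and then $\kappa$ sufficiently large, depending only on the model class below, and then $\eta$ sufficiently small. The procedure uses the constants of the class, but not the manifold, the law of $X$, the noise variance or $f_T$. Step II is an exhaustive search, so we make no claim of computational efficiency.

## 3. Theoretical properties

Fix $d\ge1$, $s\ge1$, $\nu>0$ and constants $L,L_1,L_2,\ldots\ge1$. Let $\|\cdot\|$ be the norm of $\mathcal L^2(f_T)$, and $\|\cdot\|_\nu$ the Hölder norm of order $\nu$, which includes the supremum norm. Let $P$ be the law of $X$, let $\mathcal M$ be its support, and let $B(x,r)$ be the closed ball in $\mathcal M$. The sampling assumptions are as follows.

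**(A1)** All curves, times and errors are independent, and identically distributed within each type. The times have density $f_T$ on $[0,1]$ with $1/L\le f_T\le L$. The measurement errors are $N(0,\sigma^2)$ with $1/L\le\sigma\le L$. Also $E\varepsilon=0$ and $E\exp(|\varepsilon|/L)\le2$.

**(A2)** $\|x\|_\nu\le L$ for all $x\in\mathcal M$.

The structural assumptions are as follows.

**(B1)** $r^d/L\le P\{B(x,r)\}\le Lr^d$ for $x\in\mathcal M$ and $0<r\le1$.

**(B2)** For each $x\in\mathcal M$ there is a smooth map $\Phi_x$ from the closed unit ball of $\mathbb R^d$ into $\mathcal L^2$ with $\Phi_x(0)=x$, whose image contains $B(x,1/L)$. It satisfies $\|\Phi_x(u)-\Phi_x(u')\|\ge|u-u'|/L$, and its $j$th derivative is bounded by $L_j$ for every $j\ge1$.

**(B3)** On $\Phi_x^{-1}(\mathcal M)$, the function $g\circ\Phi_x$ agrees with a function on the ball whose Hölder norm of order $s$ is at most $L$.

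With suitable constants, (B1) and (B2) cover any compact smooth submanifold, with or without boundary, that carries a density bounded above and below. The density need not be continuous. Let $\mathcal P$ be the class of models satisfying these assumptions.

We write $a\preceq b$ if $a\le Cn^{C'\eta}b$, where $C'$ depends only on $\mathcal P$ and $C$ may also depend on $\eta$. Exponents in bounds of the form $n^C$ depend only on $\mathcal P$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in the model and the sampling rates. An event has *overwhelming probability* if its complement has negligible probability. The three propositions below hold over $\mathcal P$ for large $n$.

Let $\mathcal V$ consist of $\mathcal M$ and all normalized secants $(x-x')/\|x-x'\|$ of $\mathcal M$.

**Proposition 1.** *With overwhelming probability there is an orthogonal projection $\Pi$ of $\mathcal L^2(f_T)$ such that each $\Pi w$ is a combination of dictionary elements with coefficient vector of length at most $n^C\|w\|$, and*
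$$
\|v-\Pi v\|\preceq\Delta,\qquad \|\Pi v\|_\infty\preceq1\qquad(v\in\mathcal V).
$$

Since the error $x-\Pi x$ is orthogonal to every projected curve, its effect on prediction is smaller than $\Delta$ by a factor $\ell^{-1/2}$.

**Proposition 2.** *Let $\ell\le n^2$, and let $\varphi:\mathcal M\to[-L^s,L^s]$ have Lipschitz constant bounded in terms of $\mathcal P$. For any dictionary satisfying the conclusion of Proposition 1,*
$$
\min_{f\in\mathcal F_\ell}E\big[f(\mathbb X)-E\{\varphi(X)\mid\mathbb X\}\big]^2\preceq\Delta^2/\ell .
$$

The next result justifies (3).

**Proposition 3.** *If $h^{-2}\le\ell\le n^2$ and $|\varphi|\le L^s$, then*
$$
E\Big[\sum_{S\subset\{1,\dots,k\}}(-1)^{|S|}E\{\varphi(X)\mid\mathbb X^{-S}\}\Big]^2\le Cn^{-4}.
$$

We now state the main results. Define
$$
r(n,m,\ell)=\min\Big\{\frac{\ell^{d/2}}n,\ n^{-\frac{2s}{2s+d}}\Big\}+\frac1\ell\min\Big\{\frac{\ell^{d/2}}n,\ 1\Big\}+\frac{(nm)^{-\gamma}}\ell . \tag{4}
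$$

**Theorem 1.** *For every $\epsilon>0$ there are $\eta>0$ and $C_\epsilon$ such that the predictor of Section 2, taken to be zero for $n$ below a constant, satisfies*
$$
\sup_{\mathcal P}R(\hat\mu)\le C_\epsilon\,n^\epsilon\,r(n,m,\ell)\qquad(n\ge1,\ 1\le\ell\le m).
$$

**Theorem 2.** *If $L$ exceeds a constant depending on $(d,s,\nu)$, there is $c>0$ such that*
$$
\inf_{\hat\mu}\sup_{\mathcal P}R(\hat\mu)\ge c\,r(n,m,\ell)\qquad(n\ge1,\ 1\le\ell\le m),
$$
*where the infimum is over all predictors.*

**Corollary 1.** *Let $L$ be as in Theorem 2, and let $\ell=m\asymp n^a$ with $a\ge0$. The minimax regret over $\mathcal P$ is $n^{-e(a)+o(1)}$, where*
$$
e(a)=\min\Big[\max\Big(1-\frac{ad}2,\frac{2s}{2s+d}\Big),\ \ a+\max\Big(1-\frac{ad}2,0\Big),\ \ a+\gamma(1+a)\Big].
$$
*In particular:*

(a) *$e(0)=2\nu/(2\nu+1)$.*

(b) *If $\nu>(s-1)/(d+4)$, then $e$ increases strictly on $[0,a^*]$ and decreases strictly on $[a^*,2/(2s+d)]$, where $a^*=(1-\gamma)/(1+\gamma+d/2)$.*

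(c) *$e(a)\ge2s/(2s+d)$ for all $a\ge0$ if and only if $\nu\ge s/d$ and $(s-1)(d-2)\le2$.*

Several comments are in order. First, the terms of (4) have separate sources. The first is the cost of learning $g$ at the resolution $\ell^{-1/2}$ of the new record. The second is the cost of learning $P$, which determines how that record should be shrunk. The third is the cost of learning the shapes of the curves, and only this term depends on $m$.

Second, there can be several phase transitions. Table 1 takes $s=\nu=2$ and $d=6$, close to the dimension that Lin & Yao (2021) estimated for their imaging data. These changes concern the difficulty of learning the Bayes predictor. The Bayes risk itself never increases with $\ell$.

*Table 1. The exponent for $s=\nu=2$, $d=6$ and $\ell=m\asymp n^a$.*

| Range of $a$ | $e(a)$ | Dominant cost |
|---|---|---|
| $[0,1/24]$ | $4/5+9a/5$ | curve shapes |
| $[1/24,1/5]$ | $1-3a$ | $g$, at limited resolution |
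| $[1/5,3/10]$ | $2/5$ | $g$ |
| $[3/10,1/3]$ | $1-2a$ | $P$ |
| $[1/3,2/5]$ | $a$ | $P$, at a scale too fine to learn |
| $[2/5,\infty)$ | $2/5$ | $g$ |

Third, Lin and Yao suggest that manifolds of higher dimension tolerate contamination better. For regret there is an opposite effect. When $s=2$ and $d\ge5$, a window of dense sampling rates around $m=n^{2/d}$ has regret polynomially larger than $n^{-4/(d+4)}$, however smooth the curves are.

Finally, it is not enough to reconstruct the new curve from its own record and substitute it into $g$. Part (ii) of the proof of Theorem 2 shows that, for large $\ell$, any rule using only that record and the true $g$ and $\mathcal M$ has worst-case regret at least $c/\ell$.

We do not determine the subpolynomial factors in the minimax regret, and we do not treat $\ell>m$.

## Appendix: proofs

Write $\Lambda=\log n$. Multiplicative constants may depend on $\mathcal P$ and $k$. Since $r(n,m,\ell)\ge1/n$ and $|\mu|\le L$, it suffices to prove the upper bound for large $n$. For $\hat\xi$ computed from $j$ measurements, $|\hat\xi-\xi(X)|\le C\Lambda j^{-1/2}$ with overwhelming probability given $X$, and every moment of $j^{1/2}|\hat\xi-\xi(X)|$ is bounded.

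### A.1. Geometry

Let $\chi(u)=(u^\beta)_{|\beta|<k}$ for $u\in\mathbb R^d$.

**Lemma 1.** *If $q$ is large enough, the following hold for every $k\ge2$.*

(a) *For $v\in\mathcal V$ and $0<r\le1/L$ there is $v_r$ with $\|v_r\|_\nu\le C/r$ and $\|v-v_r\|\le Cr^{k-1}$.*

(b) *For $x,x'\in\mathcal M$, $\ c\|x-x'\|_\infty\le\|x-x'\|\le C|\xi(x-x')|$. Also $|\xi(w)|\le\|w\|$ for all $w$.*

(c) *For $x\in\mathcal M$ there are a bounded $d\times q$ matrix $A_x$, bounded elements $b_\beta\in\mathcal L^2$ with $b_0=x$, and a polynomial $G_x$ of degree less than $s$ with bounded coefficients, with the following properties. Writing $u=A_x\xi(x'-x)$, for all $x'\in\mathcal M$,*
$$
\Big\|x'-\sum_{|\beta|<k}u^\beta b_\beta\Big\|\le C\|x'-x\|^k,\qquad |g(x')-G_x(u)|\le C\|x'-x\|^s, \tag{5}
$$
*and for $0<r\le c$,*
$$
r^{-d}\int_{B(x,r)}\chi(u/r)\chi(u/r)^{\rm T}\,dP(x')\ \ge\ cI . \tag{6}
$$

*Proof.* We first use the coordinate $u=\Phi_x^{-1}(x')$ on $B(x,1/L)$, for which (5) is Taylor's theorem. Let $r\le1/L$. By (B1) and (B2), the image under $u/r$ of $r^{-d}P$ restricted to $B(x,r)$ has bounded support, bounded Lebesgue density and mass at least $1/L$. Within a bounded set, the volume of $\{|Q|\le t\}$ tends to zero with $t$, uniformly over polynomials $Q$ of degree less than $k$ with unit coefficient vector. This proves (6) in this coordinate.

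Multiply the expansion of $X$ by $r^{-d}1\{X\in B(x,r)\}\chi(u/r)$, take expectations and invert the matrix in (6). This gives
$$
r^{|\beta|}b_\beta=E\{\omega_\beta(X)X\}+O(r^k),\qquad E|\omega_\beta(X)|\le C, \tag{7}
$$
with the remainder measured in $\mathcal L^2$. By (A2), the expectation has Hölder norm at most $C$. If $0<\|x'-x\|<r$, then
$$
\frac{x'-x}{\|x'-x\|}=\sum_{0<|\beta|<k}\frac{(u/r)^\beta}{\|x'-x\|}\;r^{|\beta|}b_\beta+O(r^{k-1}), \tag{8}
$$
and the fractions in the sum are $O(1/r)$. This proves (a) for short secants. For longer secants and for $v\in\mathcal M$, take $v_r=v$. By (7), the conclusion of (a) also holds for unit vectors in the range of $\Phi_x'(0)$.

Apply (a) with $k=2$ and a small fixed $r$, and then take $q$ large. Every normalized secant and unit tangent vector $v$ is then within $1/2$ of a step function on $I_1,\dots,I_q$. Its projection onto these step functions has squared norm at least $3/4$ and at most $Lq|\xi(v)|^2$. Hence $|\xi(v)|\ge c$. The inequality $|\xi(w)|\le\|w\|$ follows from Cauchy–Schwarz.

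For the supremum norm, use the interpolation inequality $\|w\|_\infty\le C\|w\|^\vartheta\|w\|_\nu^{1-\vartheta}$, which holds for some $\vartheta=\vartheta(\nu)>0$. Take $r_j=2^{-j}/L$ and a fixed $k$ with $(k-1)\vartheta\ge2$. Then $\|v_{r_{j+1}}-v_{r_j}\|_\infty\le C2^{-j}$, and $v_{r_j}=v$ for large $j$. Summation completes (b).

Let $A_x$ be a bounded left inverse of $\xi\circ\Phi_x'(0)$. The map $u\mapsto A_x\xi\{\Phi_x(u)-x\}$ has identity derivative at zero and bounded derivatives of each order. By the inverse function theorem it is a uniformly smooth change of coordinate on a ball of fixed radius. The first paragraph therefore gives (5) and (6) near $x$ in the new coordinate. Away from $x$, (5) holds because all its terms are bounded. ∎

### A.2. Proof of Proposition 1

We take $\kappa$ large enough that $h^{k-1}\le n^{-1/2}\le\Delta$.

If $m<h^{-6}$, let $\Pi$ project onto $\mathcal S$. This projection acts separately on each interval, so it is bounded in the supremum norm, and the coefficient vector of $\Pi w$ has length at most $Cp^{1/2}\|w\|$. Also $\|w-\Pi w\|\le C\Delta\|w\|_\nu$. Lemma 1(a) with $r=h$ gives the result.

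Now let $m\ge h^{-6}$, so that $D\preceq1$. Put $c_K=E(1\{\hat\xi\in K\}X)$, where $\hat\xi$ uses $\lfloor m/2\rfloor$ measurements.

*Estimation of $c_K$.* Condition on the curves and on the first halves of their records. Let $\bar c_K$ be the group average of $1\{\hat\xi_i\in K\}X_i$, and let $\tilde c_K$ be its projection onto $\mathcal S$. Then $\|\bar c_K-\tilde c_K\|\le C\Delta$ and $\|\tilde c_K\|_\infty\le C$.

Take an orthonormal basis of $\mathcal S$ whose elements $\phi$ are each supported on one interval, so that $\|\phi\|_\infty\le Cp^{1/2}$. The pooled average of
$$
\phi(T_{ij})\big[1\{\hat\xi_i\in K\}Z_{ij}-\tilde c_K(T_{ij})\big]
$$
has conditional mean zero. Its summands are conditionally independent and have bounded second moments. Since $p\le n^C$ and $p/(nm)\le2(nm)^{-\gamma}$, Bernstein's inequality shows that, with overwhelming probability, all these averages are $O\{\Lambda(nm)^{-1/2}\}$ and the block diagonal empirical Gram matrix is at least $I/2$. The least squares fit is then within $C\Lambda\Delta$ of $\tilde c_K$.

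The bounded differences inequality gives $\|\bar c_K-c_K\|\le C\Lambda n^{-1/2}$ with overwhelming probability. Clipping does not increase the distance to $c_K$. Thus, with overwhelming probability,
$$
\max_K\|\hat c_K-c_K\|\le C\Lambda\Delta. \tag{9}
$$

*The span of the $c_K$.* Let $z$ be the centre of the cube containing $\hat\xi$. With overwhelming probability given $X$, this cube exists and $|z-\xi(X)|\le Ch^2$. Fix $x\in\mathcal M$, put $u=A_x\xi(X-x)$, and define
$$
J=1\{|z-\xi(x)|\le2h\}\,\chi\big[A_x\{z-\xi(x)\}/h\big],\qquad \Gamma=h^{-d}E\{J\chi(u/h)^{\rm T}\},
$$
with $J=0$ if there is no such cube.

Apart from an event of negligible probability, the indicator equals one when $\|X-x\|\le h$ and zero when $\|X-x\|>Ch$. Replacing $z$ by $\xi(X)$ inside $\chi$ therefore changes $\Gamma$ by $O(h)$. The resulting symmetric matrix is at least $cI$ by (6), so $\Gamma^{-1}$ is bounded. By (5),
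$$
h^{-d}E(J_\alpha X)=\sum_{|\beta|<k}\Gamma_{\alpha\beta}\,h^{|\beta|}b_\beta+O(h^k).
$$
As $J$ is a bounded function of the cube, the left side is a combination of the $c_K$ with coefficients $O(h^{-d})$. The same is then true of each $h^{|\beta|}b_\beta$, up to an error $O(h^k)$.

This represents $x=b_0$. Secants of length at least $h$ are represented by subtraction, and shorter ones by (8) with $r=h$. Write $\mathcal Da=\sum_Ka_K\hat c_K$. By (9), every $v\in\mathcal V$ satisfies
$$
v=\mathcal Da+e,\qquad |a|\preceq1,\quad\|e\|\preceq\Delta .
$$

*The projection.* Let $\Pi$ project onto the span of the left singular vectors of $\mathcal D$ whose singular values are at least $\Delta$. Then $\|v-\Pi v\|\le\Delta|a|+\|e\|\preceq\Delta$. Moreover $\Pi v=\mathcal Da'$ with $|a'|\le|a|+\|e\|/\Delta\preceq1$, so $\|\Pi v\|_\infty\le LD^{1/2}|a'|\preceq1$. For general $w$, the coefficient vector of $\Pi w$ can be taken of length at most $\|w\|/\Delta\le n^{1/2}\|w\|$. ∎

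### A.3. Proof of Proposition 2

Choose $1\le A\preceq1$ such that $\|v-\Pi v\|\le A\Delta$ and $\|v\|_\infty+\|\Pi v\|_\infty\le A$ on $\mathcal V$. The power of $n$ in $A$ does not depend on $\kappa$. For small $\eta$ we have $A\Delta\le1/2$, so $\Pi$ shortens secants by at most a factor two. Put $\delta=\ell^{-1/2}$ and condition on the new curve $X$.

*Localization.* For $x\in\mathcal M$ define
$$
\lambda(x)=\frac1{2\sigma^2}\sum_j\big[\{Z_j-X(T_j)\}^2-\{Z_j-x(T_j)\}^2\big].
$$
Define $\hat\lambda(x)$ from the same data, with $\Pi X$ and $\Pi x$ in place of $X$ and $x$. By orthogonality,
$$
E\hat\lambda(x)=-\ell\|\Pi(x-X)\|^2/(2\sigma^2).
$$
Each summand of $\hat\lambda(x)-\hat\lambda(x')$ is bounded by $CA^2\|x-x'\|(1+|\zeta_j|)$. Apply the sub-Gaussian tail bound to all pairs in an $n^{-4}$-net of $\mathcal M$, which has $O(n^{4d})$ points by (B1), and extend using $\max_j|\zeta_j|\le\Lambda$. With overwhelming probability, $W=\hat\lambda-E\hat\lambda$ satisfies
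$$
|W(x)-W(x')|\le CA^2\Lambda\big(\ell^{1/2}\|x-x'\|+n^{-1}\big)\qquad(x,x'\in\mathcal M). \tag{10}
$$
By Lemma 1(b), the same holds for $\lambda$, with $\Pi$ replaced by the identity and $A$ by a constant. We work on these events. Their complements contribute negligibly, because all predictors involved are bounded.

Let $t_0=C_1A^2\Lambda$ with $C_1$ large, and put $B=B(X,t_0\delta)$ and $\rho=h\delta/t_0$. From (10) and the formula for the mean, both $\lambda$ and $\hat\lambda$ have the following properties:

1. they vanish at $X$, are bounded in size by $n^C$, and are at most $-\Lambda^2$ outside $B$;
2. on $B(X,3t_0\delta)$ they change by at most $Ch$ between points at distance at most $2\rho$.

*Replacing the curves by their projections.* For $w\in[0,1]$, let $\pi_w$ be the probability measure proportional to $\exp\{\lambda+w(\hat\lambda-\lambda)\}\,dP$. By property 2 and (B1), its normalizing constant is at least $c\rho^d$, and its density with respect to $P$ is at most $C\rho^{-d}$ on $B$. By property 1, its mass outside $B$ is negligible.

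The derivative of $\int\varphi\,d\pi_w$ in $w$ is the covariance of $\varphi$ and $\hat\lambda-\lambda$ under $\pi_w$. Since $\varphi$ is Lipschitz, Cauchy–Schwarz gives, up to a negligible term,
$$
\Big(\int\varphi\,d\pi_1-\int\varphi\,d\pi_0\Big)^2\le C(t_0\delta)^2\rho^{-d}\int_B(\hat\lambda-\lambda)^2\,dP. \tag{11}
$$
For fixed $x\in B$, put $v=x-X$ and $e=v-\Pi v$. Expanding the squares gives
$$
\sigma^2\{\lambda(x)-\hat\lambda(x)\}=\sum_j\Big\{\zeta_je(T_j)-(x-\Pi x)(T_j)\,\Pi v(T_j)-\tfrac12e(T_j)^2\Big\}.
$$
The middle term has mean zero by orthogonality. Each summand therefore has mean $-\|e\|^2/2$, and its second moment is at most
$$
C\big(\|e\|^2+\|x-\Pi x\|^2\|\Pi v\|_\infty^2+\|e\|^2\|e\|_\infty^2\big)\preceq\Delta^2\|v\|^2 .
$$
As $\ell\|v\|^2\preceq1$, it follows that $E\{\lambda(x)-\hat\lambda(x)\}^2\preceq\Delta^2$. Also $\rho^{-d}P(B)\preceq1$. By Fubini's theorem, the right side of (11) has expectation $\preceq\Delta^2/\ell$. Since $\int\varphi\,d\pi_0=E\{\varphi(X)\mid\mathbb X\}$, it remains to approximate $\int\varphi\,d\pi_1$.

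*Discretizing $P$.* We match moments, as is done for normal mixtures by Ghosal & van der Vaart (2001). Take the Voronoi cells of a maximal $\rho$-separated subset of $\mathcal M$. Each has mass at least $c\rho^d$, so their number is $\preceq\ell^{d/2}$.

On a cell with centre $x_0$, use the coordinate $u$ of Lemma 1(c) at $x_0$. By Carathéodory's theorem, there is a positive measure with at most $C$ atoms in the cell that gives the same integrals as $P$, over the cell, to $u^\beta$ and $\varphi u^\beta$ for all $|\beta|\le2k^2$. These measures do not depend on $X$ or $\mathbb X$. For large $\kappa$ they have at most $N$ atoms in total.

Consider a cell that meets $B$. Since $\|\Pi w\|_\infty\le n^C\|w\|$ and $\rho\le h$, (5) shows that $\Pi x$ is a polynomial in $u$ of degree less than $k$, up to a uniform error $O(n^Ch^k)$. Thus $\hat\lambda(x)-\hat\lambda(x_0)$ is a polynomial of degree less than $2k$, up to $O(n^Ch^k)$. By property 2 it is also $O(h)$. Expanding the exponential to degree $k$ gives, for large $\kappa$,
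$$
\exp\{\hat\lambda(x)-\hat\lambda(x_0)\}=Q(u)+O(n^{-2})
$$
on the cell, where $Q$ is a random polynomial of degree at most $2k^2$.

Replacing $P$ by the discrete measure therefore changes the contributions of this cell to $\int\varphi e^{\hat\lambda}dP$ and $\int e^{\hat\lambda}dP$ by $O(n^{-2})$ times its contribution to the latter. Cells that miss $B$ contribute $O(e^{-\Lambda^2})$ under either measure, whereas $\int e^{\hat\lambda}dP\ge n^{-C}$. So $\int\varphi\,d\pi_1$ changes by $O(n^{-2})$.

The result has the form (2). The $x_b$ are the projected atoms, the $y_b$ are the values of $\varphi$ at the atoms, and $\tau=\sigma$. Round the parameters towards zero on the grid. For large $\kappa$ this changes each exponent and each $y_b$ by $O(n^{-2})$, and each weight by $O(n^{-2})$ times the mass of its cell. The predictor again changes by $O(n^{-2})$. Since $\Delta^2/\ell\ge n^{-3}$, the proof is complete. ∎

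### A.4. Proof of Proposition 3

Write $\lambda=\lambda_0+\lambda_1+\dots+\lambda_k$, where $\lambda_i$ comes from block $i$ and $\lambda_0$ from the remaining measurements, of which there are at least $\ell/2$. For $w\in[0,1]^k$, let $\pi_w$ be proportional to $\exp(\lambda_0+\sum_iw_i\lambda_i)\,dP$. The alternating sum in the proposition equals
$$
\int_{[0,1]^k}\partial_1\cdots\partial_k\Big(\int\varphi\,d\pi_w\Big)\,dw .
$$
The integrand is the joint cumulant of $\varphi,\lambda_1,\dots,\lambda_k$ under $\pi_w$. By Hölder's inequality, its size is at most $C\prod_{i=1}^k(\int|\lambda_i|^kd\pi_w)^{1/k}$.

Apply (10), with constant $A$, to each $\lambda_i$. With overwhelming probability and for all $w$, the exponent is at most $-\Lambda^2$ outside $B(X,C\Lambda\ell^{-1/2})$ and at least $-C$ on $B(X,n^{-2})$. The $\pi_w$-mass outside the larger ball is therefore negligible, and there $|\lambda_i|\le n^C$. Inside that ball, for $i\ge1$,
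$$
|\lambda_i(x)|\le C\ell_0\|x-X\|^2+C\Lambda\big(\ell_0^{1/2}\|x-X\|+n^{-1}\big)\le C\Lambda^2h .
$$
The cumulant is thus $O\{(\Lambda^2h)^k\}=O(n^{-2})$ once $\kappa\ge3$. On the exceptional event the alternating sum is bounded. ∎

### A.5. Proof of Theorem 1

We use two results on least squares with $n$ independent, identically distributed observations and regression function $f^*$ (Györfi et al., 2002, Theorems 7.1 and 11.3). Below, $\|\cdot\|_2$ is the norm under the law of the covariate.

- If the labels and the members of a finite class $\mathcal F$ are bounded by $t$, then $E\|\hat f-f^*\|_2^2\le2\min_{\mathcal F}\|f-f^*\|_2^2+Ct^2(1+\log|\mathcal F|)/n$.
- If $|f^*|\le L$, the conditional variance is bounded and $\mathcal F$ is a linear space, then the fit clipped to $[-L,L]$ satisfies $E\|\hat f-f^*\|_2^2\le8\inf_{\mathcal F}\|f-f^*\|_2^2+C\dim(\mathcal F)(1+\log n)/n$.

As $\hat\mu$ is bounded by $\log^2n$, we may condition on a dictionary satisfying Proposition 1.

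In every prototype fit, $E(U\mid X,\mathbb X)=\varphi(X)$ with $\varphi=g$ or $\varphi=\xi^\alpha$. Both are bounded by $L^s$ and Lipschitz on $\mathcal M$. Also $U-f_0$ has bounded fourth moment, and $|U-f_0|\le t$ with overwhelming probability, so clipping the label changes its regression function negligibly. Clipping a candidate can only bring it closer to the regression function of the clipped label. Since $\log|\mathcal F_\ell|\preceq\ell^{d/2}D$, the first inequality and Proposition 2 show that the fit estimates $E\{\varphi(X)\mid\mathbb X\}$ with mean squared error
$$
\preceq\ \Delta^2/\ell+t^2\ell^{d/2}D/n. \tag{12}
$$
Note that $\Delta^2/\ell\le2r(n,m,\ell)$.

*The case $\ell\le(hh_{\rm reg})^{-2}$.* Here $t\preceq1$. If $m\ge h^{-6}$, then $D\preceq1$, and $\ell^{d/2}/n$ is $\preceq$ the first term of (4). If $m<h^{-6}$, then $\ell\le m\preceq1$ and $D\le Cp\le Cnm\Delta^2$, so the last term of (12) is $\preceq\Delta^2/\ell$. In both cases $R(\hat\mu)\preceq r(n,m,\ell)$.

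*The case $\ell>(hh_{\rm reg})^{-2}$.* For small $\eta$ we have $m\ge h^{-6}$, so $D\preceq1$. We claim that
$$
E(\hat M_\alpha-M_\alpha)^2\preceq\frac{\Delta^2}\ell+\frac1\ell\min\Big(\frac{\ell^{d/2}}n,1\Big). \tag{13}
$$
If $\ell\ge n^{2/d}$, Jensen's inequality bounds the left side by $E\{\hat\xi^\alpha-\xi(X)^\alpha\}^2\le C/\ell$. Otherwise $t^2\preceq1/\ell$, and (12) applies to each $\hat M_{\alpha,j}$, whose record length lies in $[\ell/2,\ell]$. The sum (3) has fewer than $2^k$ terms, so Proposition 3 gives (13).

By (B1), at most $Ch_{\rm reg}^{-d}$ cubes of Step III lie within $h_{\rm reg}$ of $\xi(\mathcal M)$. The probability that $\hat\xi(\mathbb X)$ falls in any other cube is negligible, because $h_{\rm reg}>n^\eta\ell^{-1/2}$.

For each nearby cube $K$, choose $x_K\in\mathcal M$ with $\xi(x_K)$ within $2h_{\rm reg}$ of $K$. By Lemma 1(b) and (5), there are bounded coefficients $a_{K\alpha}$ such that, on $\{\hat\xi\in K\}$,
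$$
\Big|g(X)-\sum_{|\alpha|<s}a_{K\alpha}\xi(X)^\alpha\Big|\le C\{h_{\rm reg}+|\hat\xi-\xi(X)|\}^s .
$$
Taking conditional expectations given $\mathbb X$ yields
$$
\sum_KE\Big[1\{\hat\xi\in K\}\Big(\mu-\sum_\alpha a_{K\alpha}M_\alpha\Big)^2\Big]\le Ch_{\rm reg}^{2s}.
$$
Conditionally on the first two groups, apply the second least squares inequality to the response $Y1\{\hat\xi\in K\}$ and the span of the functions $\hat M_\alpha1\{\hat\xi\in K\}$. Summing over $K$ and using (13),
$$
R(\hat\mu)\le C\Big\{h_{\rm reg}^{2s}+\max_\alpha E(\hat M_\alpha-M_\alpha)^2+\frac{\Lambda}{nh_{\rm reg}^{d}}\Big\}\preceq r(n,m,\ell).
$$
The power of $n$ hidden in $\preceq$ is at most $C'\eta$, with $C'$ independent of $\eta$. Taking $\eta$ small enough that $C'\eta\le\epsilon$ proves the theorem. ∎

### A.6. Proof of Theorem 2

Take $f_T=1$, $\sigma=1$ and standard normal $\varepsilon$. Let $e_1,\dots,e_d$ be smooth functions with disjoint supports and values in $[0,1]$, each equal to one on some interval. In parts (i) and (ii), $X=\sum_i\theta_ie_i$ with $\theta\in[0,1]^d$. In part (iii) this manifold is translated. The charts are affine, and all the models below belong to $\mathcal P$ when $L$ is large.

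For the new record put $S_i=\sum_je_i(T_j)^2\le\ell$ and, when $S_i>0$, $\hat\theta_i=S_i^{-1}\sum_je_i(T_j)Z_j$. Without the translation, and given $\theta$ and the times, the $\hat\theta_i$ are independent $N(\theta_i,1/S_i)$, and they are sufficient for $\theta$. Also $\min_iS_i\ge c\ell$ with probability at least $1-de^{-c\ell}$. Hence some estimator $\tilde\theta(\mathbb X)$ has $E|\tilde\theta-\theta|^2\le C/\ell$.

We use the two-point bound: if two laws have bounded Kullback–Leibler divergence and their targets differ by $t$, every estimator has average squared error at least $ct^2$. The constant functions $g=\pm n^{-1/2}$ give the lower bound $c/n$. This covers the first two terms of (4) when $\ell<A_0^2$, where $A_0$ is a large constant chosen below. In (i) and (ii) we therefore assume $\ell\ge A_0^2$.

Let $\psi$ be smooth, supported in $(-1/2,1/2)^d$, bounded by one, odd in $u_1$ and equal to $u_1$ on $[-1/4,1/4]^d$. Partition $[0,1]^d$ into cubes $K$ of side $b$ with centres $z_K$. For independent uniform signs $\omega_K$, set
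$$
\Psi_\omega(\theta)=\sum_K\omega_K\psi\{(\theta-z_K)/b\}.
$$

**(i) The regression functional.** Let $\theta$ be uniform, and take
$$
1/b=\lfloor\min(\ell^{1/2}/A_0,\ n^{1/(2s+d)})\rfloor,\qquad a=(nb^d)^{-1/2}\le b^s,\qquad g_\omega=a\Psi_\omega .
$$
Flipping one sign changes the law of the training sample by a divergence of at most $2na^2b^d=2$, even if the training curves are revealed. The law of the new pair $(\theta,\mathbb X)$ does not depend on $\omega$. Conditioning on this pair and applying the two-point bound gives
$$
E\{\hat\mu(\mathbb X)-g_\omega(\theta)\}^2\ge c_1a^2
$$
on average over $\omega$, with $c_1$ independent of $A_0$. On the other hand,
$$
E\{\mu_\omega(\mathbb X)-g_\omega(\theta)\}^2\le E\{g_\omega(\tilde\theta)-g_\omega(\theta)\}^2\le Ca^2/(b^2\ell)\le Ca^2/A_0^2 .
$$
The regret is the difference of the two left sides. For large $A_0$ it is at least $c_1a^2/2$, which has the order of the first term of (4).

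**(ii) The law of the curve.** Let $g=\theta_1$, and let $\theta$ have density $1+a\Psi_\omega$, where
$$
1/b=\lfloor\ell^{1/2}/A_0\rfloor,\qquad a=\tfrac12\min\{1,(nb^d)^{-1/2}\}.
$$
With a subscript $0$ denoting the uniform density,
$$
\mu_\omega-\mu_0=\frac{a\,{\rm cov}_0(\theta_1,\Psi_\omega\mid\mathbb X)}{E_0(1+a\Psi_\omega\mid\mathbb X)} .
$$
Let $\mathcal E_K$ be the event that $\min_iS_i\ge c\ell$ and $|\hat\theta-z_K|_\infty\le b/8$. These events are disjoint. For large $A_0$, their union has probability bounded below under the uniform density.

On $\mathcal E_K$, the posterior under the uniform density is a product of normal laws centred at $\hat\theta$, with variances in $[1/\ell,C/\ell]$, restricted to the unit cube. That cube contains the box $|\theta-\hat\theta|_\infty\le b/8$, and $b\ell^{1/2}\ge A_0$. For large $A_0$, therefore,
$$
1/(2\ell)\le{\rm var}_0(\theta_1\mid\mathbb X)\le C/\ell.
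$$
The function $\Psi_\omega(\theta)-\omega_K(\theta_1-z_{K,1})/b$ vanishes on the box and has Lipschitz constant $C/b$. Its posterior second moment is thus $o(1)/(b^2\ell)$ as $A_0\to\infty$, uniformly. For large $A_0$ it follows that
$$
\omega_K\,{\rm cov}_0(\theta_1,\Psi_\omega\mid\mathbb X)\ge\frac1{4b\ell},\qquad \omega_K(\mu_\omega-\mu_0)\ge\frac a{6b\ell}\qquad\text{on }\mathcal E_K .
$$
Flipping $\omega_K$ changes the training law by a divergence of at most $8na^2b^d\le2$. The law of $\mathbb X$ under any $\omega$ dominates one half of its law under the uniform density. Apply the two-point bound for each fixed record in $\mathcal E_K$, integrate and sum over $K$. The average regret is at least $ca^2/(b\ell)^2\asymp a^2/\ell$, which has the order of the second term of (4).

For a rule that uses no training data we may take $a=1/2$. This gives the bound $c/\ell$ quoted in Section 3.

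**(iii) The shapes of the curves.** Let $\theta$ be uniform and $g=\theta_1$. Divide an interval on which $e_1=1$ into $p=\lceil(nm)^{1/(2\nu+1)}\rceil$ equal pieces. On piece $i$ place a rescaled smooth bump $\psi_i$ with values in $[0,1]$, equal to one on the middle third. Translate the manifold by $a\sum_{i\le p}\omega_i\psi_i$, where $a=p^{-\nu}$ and the $\omega_i$ are independent with density $\cos^2(\pi\omega/2)$ on $[-1,1]$.

Condition on the times of the new record, and suppose $S_1\ge1$. Then
$$
\mu_\omega=H\Big(\hat\theta_1-\sum_iv_i\omega_i\Big),\qquad v_i=aS_1^{-1}\sum_j\psi_i(T_j),
$$
where $H$ is the posterior mean function for a uniform variable observed with $N(0,1/S_1)$ error. Its derivative is $S_1$ times the posterior variance. The mutual information in this scalar problem is at most $\frac12\log(1+S_1/12)$, so the maximum entropy bound on the posterior variance gives
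$$
EH'\ge\frac{S_1}{2\pi e(1+S_1/12)}\ge c .
$$

We now use the integration by parts that underlies the van Trees inequality (Gill & Levit, 1995). Let $\Omega_i$ be the derivative in $\omega_i$ of the joint log density of $\omega$, all the latent vectors $\theta$ and all the data. It is the prior score plus $a\sum\zeta\psi_i(T)$, where the sum runs over training and new measurements. The $\Omega_i$ have mean zero and are uncorrelated. If $N_i$ new times fall in piece $i$, then
$$
E\Omega_i^2\le\pi^2+a^2nm/p+a^2N_i\le C+a^2N_i .
$$
We may assume that $\hat\mu$ takes values in $[0,1]$. Integration by parts in $\omega_i$, with the data held fixed, gives $E\{(\hat\mu-\mu_\omega)\Omega_i\}=-v_iEH'$. By Bessel's inequality, and since $\psi_i\ge0$ and $S_1\le\ell$,
$$
E(\hat\mu-\mu_\omega)^2\ge c\sum_i\frac{v_i^2}{C+a^2N_i}\ge\frac{ca^2}{\ell^2}\sum_{j\le\ell}\sum_i\frac{1\{\psi_i(T_j)=1\}}{C+a^2N_i}.
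$$
The last expression is zero when $S_1<1$, so it is a lower bound for all times.

Each $T_j$ falls in one of the middle thirds with probability bounded below. Given that it falls in piece $i$, the expectation of $a^2N_i$ is at most $a^2(1+\ell/p)\le2$. By Jensen's inequality, the average regret is at least $ca^2/\ell$, which has the order of the third term of (4).

The largest of the three bounds is at least a constant times their sum. ∎

### A.7. Proof of Corollary 1

The formula for $e$ follows from (4) and Theorems 1 and 2, and (a) is immediate.

On $[0,2/(2s+d)]$ we have $e(a)=\min\{1-ad/2,\ a+\gamma(1+a)\}$. The two lines cross at $a^*$, and $a^*<2/(2s+d)$ exactly when $\nu>(s-1)/(d+4)$. This proves (b).

The minima over $a\ge0$ of the three expressions defining $e$ are $2s/(2s+d)$, $\min(1,2/d)$ and $\gamma$. Comparing the last two with the first gives (c). ∎
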